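# The Time Cost of Not Knowing the Model in Open-loop Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Shi, Shi, and Zheng design experiments by minimizing a bound on the volume of an ellipsoid of admissible systems. The minimizing input depends on the unknown plant. We ask how long a model-free experiment must run to compete with the best $T$-step experiment designed with knowledge of both the plant and the disturbance. We consider plants with spectral radius at most one, symmetric convex input constraints, and arbitrary bounded disturbances fixed before the experiment. First, we give a randomized strategy that replays the measured trajectory backward in time. With high probability, after $O(T\log T)$ steps its volume bound, expressed as a radius, is optimal up to a factor polynomial in the dimensions. A refinement with $O(T\log^3T)$ steps reduces the factor to $2+\varepsilon$. The constants depend only on the dimensions, the confidence level, and $\varepsilon$. Conversely, with $n\ge4$ states, every strategy that guarantees a constant factor needs $\Omega(T(\log T)^{1-1/\lfloor n/2\rfloor})$ steps. With $n\ge2$ states, inputs that ignore the measurements need $\Omega(T^2)$ steps. Finally, the greedy strategy of Feng *et al.* can need exponentially many steps on a stable scalar plant.

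## I. Introduction

A robust data-driven controller must work for every system that could have produced the data, so a good experiment should leave few such systems. For linear plants with bounded disturbances, Feng *et al.* [1] enclose these systems in a weighted matrix ellipsoid. They bound its volume by a function of the states, the inputs, and the weights. Their Example 1 shows that the input minimizing this bound depends on the plant, and they therefore choose each input greedily. This raises a question: *how much experiment time does it cost not to know the plant?*

The bound of [1] rewards extreme samples, and repeating a sample gains nothing. A good experiment must therefore drive the state close to the boundary of its reachable set. A lightly damped mode reaches an amplitude of order $T$ under a resonant input of length $T$, but only of order $\sqrt T$ under white noise. To compete, a learner has to locate the resonance, although the disturbance may be much larger than the response to its first probes.

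Earlier work on experiment design has other targets. For exact data, online inputs give the shortest experiments that identify the plant [2], [3]. For bounded disturbances, the designs in [4], [5] use prior knowledge of the plant to guarantee a given accuracy, and the online design in [6] reaches a prescribed level of excitation in finite time. Comparisons with an optimal model-based input are known for Gaussian noise and an average power constraint [7], [8]. They hold asymptotically or after a plant-dependent burn-in. In the cases worked out in [7], the stated burn-in is at least quadratic in the slowest time constant. We know of no earlier comparison for the volume bound that holds at a prescribed horizon, uniformly over plants and disturbances.

Our strategy builds on gain estimation. Wahlberg, Syberg, and Hjalmarsson [9] observed that feeding back a time-reversed output performs a power iteration on the plant. Rojas *et al.* [10] analyzed this iteration under stochastic noise. General results on noisy power iteration [11] require a small perturbation along the leading eigenvector. Random inputs have also been used to separate the response of a marginally stable plant from disturbances fixed in advance [12].

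Three difficulties remain in our setting. The plant cannot be reset, and its transients need not decay. The disturbance may be concentrated on the very frequency being sought, so the iteration need not converge. Finally, all directions must be excited, and their scales are unknown.

Our results assume a spectral radius of at most one, a symmetric convex input set, and a disturbance fixed in advance. With $n$ states, $m$ inputs, and $d=n+m$, they are as follows.

1. After $O(md^2T\log T)$ steps of a randomized time-reversal strategy, with high probability, the symmetric convex hull of the data, dilated by $O(md^2)$, contains every sample that any $T$-step experiment could produce (Theorem 1). The strategy estimates no model.
2. In $\mathrm{poly}(d,1/\varepsilon)\,T\log^3T$ steps, the radius associated with the volume bound is brought, with high probability, within $2+\varepsilon$ of the best $T$-step value. It is also within $1+\varepsilon$ of the best value for the undisturbed plant started at rest (Theorem 2).
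3. For $n\ge4$, any constant factor requires $\Omega(T(\log T)^{1-1/\lfloor n/2\rfloor})$ steps (Theorem 3). Thus the overhead is unbounded, and no power of $\log T$ below the first suffices in all dimensions. Inputs that ignore the measurements require $\Omega(T^2)$ steps for $n\ge2$ (Theorem 4). The strategy of [1] can require $e^{\Omega(T)}$ steps (Section VII).

Sections II and III give preliminaries and state the problems. Sections IV and V present the two strategies. Section VI proves the lower bounds, and Section VII examines the greedy strategy.

*Notation:* The vectors $e_j$ form the standard basis. The spectral norm is $\|\cdot\|$, and $Y_{[a]}$ is column $a$ of $Y$. Indices that represent time start at zero. Sums of sets are Minkowski sums, and inequalities between seminorms hold pointwise.

## II. Preliminaries

### A. Plants and Strategies

Consider

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)\in\mathcal U,\quad \|w(t)\|_2^2<\delta,$$

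with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The sample at time $t$ is $h(t)=[x(t)^\top\ u(t)^\top]^\top\in\mathbb R^d$. A *strategy* chooses $u(t)$ from $x(0),\dots,x(t)$ and its own random numbers. An *instance* is a tuple $(A,B,x(0),w)$. The following assumption holds throughout.

**Assumption 1.** The spectral radius of $A$ is at most one. The known set $\mathcal U$ is compact, convex, symmetric about the origin, and has nonempty interior. The instance is fixed before the random numbers are drawn.

Jordan blocks on the unit circle are allowed, and controllability is not required. The disturbance may be tailored to the plant and the strategy. Random disturbances independent of the strategy's random numbers are covered by conditioning.

An *Auerbach basis* of a symmetric convex body is a basis chosen from the body with the largest absolute determinant. By Cramer's rule, every point of the body has coordinates in $[-1,1]$ in this basis. We use such a basis for the inputs, so that $e_j\in\mathcal U\subseteq[-1,1]^m$.

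Let $\xi(t)$ be the sample obtained under zero input. Then

$$h(t)=\xi(t)+\sum_{s=0}^tG_{t-s}u(s),\qquad G_k=F^k\begin{bmatrix}0\\I\end{bmatrix},\quad F=\begin{bmatrix}A&B\\0&0\end{bmatrix}.\tag{1}$$

Fix a horizon $T\ge d$ and define

$$\Gamma_j=[G_0e_j\ \cdots\ G_{T-1}e_j],\qquad r(\eta)=\sum_{j=1}^m\|\Gamma_j^\top\eta\|_1,\qquad \mathcal R=\Big\{\sum_{k<T}G_ku_k:u_k\in\mathcal U\Big\}.$$

The support function of $\mathcal R$ is at most $r$. Let $\mathcal K_T$ be the set of all samples $h(t)$, $t<T$, that admissible inputs can produce on the given instance. By (1),

$$\mathcal K_T\subseteq\operatorname{conv}\{\pm\xi(t):t<T\}+\mathcal R.\tag{2}$$

The hull of the data actually collected, and its support function, are

$$\mathcal P_t=\operatorname{conv}\{\pm h(s):s<t\},\qquad \psi_t(\eta)=\max_{s<t}|\eta^\top h(s)|.$$

### B. Admissible System Ellipsoids

Let $H$ contain the first $t$ samples, let $\dot X$ contain their successor states, and let $\Lambda\succeq0$ be diagonal with $H\Lambda H^\top\succ0$. The *admissible system ellipsoid* (ASE) of [1] is

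$$\{\Delta:(\dot X-\Delta H)\Lambda(\dot X-\Delta H)^\top\preceq\operatorname{tr}(\Lambda)\delta I\}.$$

It contains $[A\ B]$. By [1, Lemma 5], its volume is at most

$$\hat\mu(H,\Lambda)=\beta(\delta\operatorname{tr}\Lambda)^{nd/2}\det(H\Lambda H^\top)^{-n/2},$$

where $\beta$ depends only on the dimensions. Minimizing $\hat\mu$ is Problem 2 of [1].

For a compact set $\mathcal S\subset\mathbb R^d$, define

$$V(\mathcal S)=\max\Big\{\det\Big(\sum_i\lambda_ih_ih_i^\top\Big)^{1/(2d)}:h_i\in\mathcal S,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$

Then $\min_\Lambda\hat\mu(H,\Lambda)=\beta(\sqrt\delta/V(\mathcal P_t))^{nd}$. The parameter space has dimension $nd$, so we call $\sqrt\delta/V(\mathcal P_t)$ the *radius* associated with the bound.

The function $V$ is monotone and positively homogeneous. It is unchanged on passing to the symmetric convex hull, because $h\mapsto hh^\top$ is even and matrix convex. By Carathéodory's theorem, the maximum is attained with at most $d^2$ points.

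### C. Two Auxiliary Results

**Lemma 1 (Carbery and Wright).** There is an absolute constant $C_0\ge1$ such that

$$\mathbb E|f(s)|^{-1/4}\le C_0\,(\mathbb Ef(s)^2)^{-1/8}$$

whenever $f$ is a nonzero real polynomial of degree at most two and $s$ is uniform on a cube of any dimension.

This follows by integrating the estimate $\Pr\{|f|\le a(\mathbb Ef^2)^{1/2}\}\le C\sqrt a$, $a>0$, from [13, Theorem 8]. The next lemma is a form of the usual net argument.

**Lemma 2.** Let $\bar\nu$ be a seminorm on $\mathbb R^d$ and let $P\ge1$. There is a set $\mathcal N$ of at most $(7P)^d$ vectors with the following property. If seminorms $\psi,\nu$ satisfy $\psi+\nu\le\bar\nu\le P(\psi+\nu)$, and $\nu\le\psi$ on $\mathcal N$, then $\nu\le2\psi$ everywhere.

*Proof.* Take a $1/(3P)$-net of $\{\bar\nu=1\}$ with respect to $\bar\nu$, of size at most $(1+6P)^d$. If $\nu(\eta)>2\psi(\eta)$, scale $\eta$ so that $\bar\nu(\eta)=1$. At this point,

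$$\nu-\psi>(\nu+\psi)/3\ge1/(3P).$$

The function $\nu-\psi$ is 1-Lipschitz with respect to $\bar\nu$. It is therefore positive at a point of the net, a contradiction. ∎

## III. Problem Formulation

Let $V_T^\star$ be the maximum of $V(\mathcal P_T)$ over all admissible input sequences. A designer who knows the whole instance can attain it. Clearly $V_T^\star\le V(\mathcal K_T)$.

**Definition 1.** A strategy of length $N$ is *$\rho$-competitive at horizon $T$* if, on every instance, $V(\mathcal P_N)\ge V_T^\star/\rho$ with probability at least $2/3$.

**Problem 1.** Find a strategy of length nearly linear in $T$ whose factor $\rho$ depends only on the dimensions.

**Problem 2.** Make the factor an absolute constant.

**Problem 3.** Bound from below the length of competitive strategies, with and without the use of measurements.

**Remark 1.** Both randomization and the last part of Assumption 1 are needed. If $x(0)=0$ and $B$ is small, then $w=-Bu$ is an admissible disturbance. It holds the state at zero, so no ASE is ever formed. Against a deterministic strategy, this disturbance can be computed in advance.

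## IV. Active Learning by Time Reversal

This section solves Problem 1. We first write the response over a block of inputs in terms of symmetric matrices. We then show that a randomized power iteration must produce a large sample in every direction.

### A. Blocks and Impulse Responses

For $g\in\mathbb R^T$, let $S(g)$ be the symmetric $T\times T$ matrix with entries $S(g)_{a,s}=g_{T-1-a-s}$, where entries with a negative index are zero. Note that $\|S(g)\|\le\|g\|_1$. For $\Gamma\in\mathbb R^{d\times T}$ and $v\in\mathbb R^T$, define $\Gamma\star v\in\mathbb R^{d\times T}$ by

$$(\Gamma\star v)^\top\eta=S(\Gamma^\top\eta)v\qquad\text{for all }\eta.$$

A *block* on channel $j$ with signal $v\in[-1,1]^T$ applies $u(t_0+s)=v_se_j$ for $0\le s<T$. Its time-reversed *record* is

$$[h(t_0+T-1)\ \cdots\ h(t_0)]=\Gamma_j\star v+\Xi,\tag{3}$$

where $\Xi$ depends only on the instance and, affinely, on the inputs before $t_0$.

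The first part of the next lemma is a finite-horizon form of the comparison of peak and RMS gains by Boyd and Doyle [14]. The proof is in the appendix.

**Lemma 3.** Let $g_k=\eta^\top G_ke_j$ for $k\ge0$, and let $g=(g_0,\dots,g_{T-1})$.

1. $\|g\|_1\le2d\,\|S(g)\|$.
2. From any $\hat g\in\mathbb R^T$ one can compute, without knowing $g$, a vector $\tilde g$ with $\|\tilde g-g\|_1\le8d\,\|S(\hat g-g)\|$.
3. $\sum_{k<t}|g_k|\le(2t)^d\|g\|_1$ for all $t\ge1$.

Define the deterministic seminorm $\bar\psi_t(\eta)=\max_{s<t}|\eta^\top\xi(s)|+(2t)^dr(\eta)$. By (1) and part 3, every admissible input satisfies

$$\psi_t\le\bar\psi_t\le\psi_t+2(2t)^dr.\tag{4}$$

### B. Amplification under Arbitrary Disturbances

The operation $\operatorname{Probe}(j,v,R)$ applies $R$ consecutive blocks on channel $j$ with signals $s_1v,\dots,s_Rv$. The multipliers $s_i$ are independent and uniform on $[-1,1]$. It returns

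$$\frac3R\sum_{i=1}^Rs_i\cdot(\text{record of block }i).$$

By (3), given the past, this is a polynomial of degree at most two in $(s_1,\dots,s_R)$, and its mean is $\Gamma_j\star v$.

Next, let $Y\in\mathbb R^{d\times T}$. Consider the smallest centered ellipsoid containing the columns of $Y$, taken within their span. Write it as the image of the unit ball under a matrix $M\succeq0$, and put $Z=M^\dagger Y$. The columns of $Z$ lie in the unit ball, and $Y=MZ$. John's theorem [15] gives $\|M\eta\|_2\le\sqrt d\,\|Y^\top\eta\|_\infty$. Hence

$$|\eta^\top Y\phi|\le\sqrt d\,\|Y^\top\eta\|_\infty\|Z\phi\|_2\qquad\text{for all }\eta,\phi.\tag{5}$$

Define $\operatorname{Echo}(Y)=d^{-1/2}Z^\top\gamma$, where $\gamma$ is freshly drawn and uniform on $[-1,1]^d$. This signal belongs to $[-1,1]^T$.

A *run* with parameters $(j,\hat\Gamma,R,L)$ draws $v_1$ uniformly from $[-1,1]^T$ and performs

$$Y_\ell=\operatorname{Probe}(j,v_\ell,R)-\hat\Gamma\star v_\ell,\qquad v_{\ell+1}=\operatorname{Echo}(Y_\ell),\qquad \ell=1,\dots,L.$$

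It lasts $LRT$ steps. The matrix $\hat\Gamma$ is chosen before the run and is nonzero only in Section V.

**Lemma 4.** There is an absolute constant $c_0\in(0,1]$ such that, for every fixed $\eta$ and conditionally on the history before the run,

$$\Pr\Big\{\max_{\ell\le L}\|Y_\ell^\top\eta\|_\infty<\frac{c_0}{d}\big\|S\big((\Gamma_j-\hat\Gamma)^\top\eta\big)\big\|\Big\}\le T2^{-L}.\tag{6}$$

*Proof.* We may assume that the symmetric matrix in (6) is nonzero. Let $\theta$ be an eigenvalue of largest modulus, with unit eigenvector $\phi$. Set

$$b_\ell=\phi^\top v_\ell,\qquad a_\ell=\eta^\top Y_\ell\phi.$$

Let $\mathcal A_\ell$ be the event that $\|Y_i^\top\eta\|_\infty<c_0|\theta|/d$ for all $i\le\ell$. Let $X_\ell=|b_\ell|^{-1/4}$ on $\mathcal A_{\ell-1}$, and let $X_\ell=0$ elsewhere. Since $\mathbb Eb_1^2=1/3$, Lemma 1 gives $\mathbb EX_1\le2C_0$.

Condition on the history up to the choice of $v_\ell$. Then $a_\ell$ is a polynomial of degree at most two in the new multipliers, with mean $\theta b_\ell$. By Lemma 1, the conditional mean of $|a_\ell|^{-1/4}$ is at most $C_0|\theta b_\ell|^{-1/4}$.

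Now condition on the history up to $Y_\ell$. On $\mathcal A_\ell$, inequality (5) shows that the conditional second moment of $b_{\ell+1}$ is

$$\frac{\|Z\phi\|_2^2}{3d}\ge\frac{a_\ell^2}{3c_0^2\theta^2}.$$

Since $b_{\ell+1}$ is linear in $\gamma$, the conditional mean of $|b_{\ell+1}|^{-1/4}$ is at most $C_0(3c_0^2)^{1/8}|\theta/a_\ell|^{1/4}$. Combining the two estimates and using $\mathcal A_\ell\subseteq\mathcal A_{\ell-1}$, we obtain

$$\mathbb EX_{\ell+1}\le C_0^2(3c_0^2)^{1/8}\,\mathbb EX_\ell.$$

Choose $c_0$ so that this factor equals $1/(4C_0)$. Then $\mathbb EX_{L+1}\le2^{-L}$. The input constraint gives $|b_{L+1}|\le\sqrt T$, so $\Pr(\mathcal A_L)\le T^{1/8}2^{-L}$. ∎

No convergence is claimed. While the data stay small in direction $\eta$, one component of the input grows geometrically, and the input constraint does not allow this for long. The large sample that ends the growth may be caused by the input or by the disturbance. Either serves equally well for the ASE.

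### C. Covering the Reachable Set

**Algorithm 1: Phase of Amplification**

1. Apply $u=0$ for $T$ steps.
2. For $j=1,\dots,m$, perform a run with parameters $(j,0,1,L)$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $T\ge d$ and $p\in(0,1/2)$, and set

$$L=\lceil Cd^2\log(T/p)\rceil,\qquad N_1=(1+mL)T,\qquad \kappa=12md^2/c_0.$$

Algorithm 1 lasts $N_1$ steps, and with probability at least $1-p$,

$$r\le\kappa\psi_{N_1},\qquad \mathcal K_T\subseteq(1+\kappa)\mathcal P_{N_1}.\tag{7}$$

On this event, $V(\mathcal P_{N_1})\ge V_T^\star/(1+\kappa)$.

*Proof.* Write $\psi=\psi_{N_1}$ and $\nu=2r/\kappa$, and fix $\eta$. By Lemma 3, some channel satisfies $\|S(\Gamma_j^\top\eta)\|\ge r(\eta)/(2md)$. In its run, $\|Y_\ell^\top\eta\|_\infty\le3\psi(\eta)$. Lemma 4 therefore gives

$$\Pr\{\psi(\eta)<\nu(\eta)\}\le T2^{-L}.$$

By (4), Lemma 2 applies with the deterministic seminorm $\bar\nu=\bar\psi_{N_1}+\nu$ and $P=2\kappa(2N_1)^d$. Thus $\nu\le2\psi$, except with probability $(7P)^dT2^{-L}$. Since $m<d\le T$,

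$$\log\big((7P)^dT/p\big)=O\big(d^2(\log(T/p)+\log C)\big),$$

with an absolute implied constant. The failure probability is therefore at most $p$ when $C$ is large enough.

This proves the first part of (7), which implies $\mathcal R\subseteq\kappa\mathcal P_{N_1}$. The first $T$ samples are $\xi(0),\dots,\xi(T-1)$, so the second part follows from (2). ∎

**Remark 2.** Inclusion (7) also controls prediction errors. Choose optimal weights with $\operatorname{tr}\Lambda=1$, of which at most $d^2$ need be nonzero. The optimality condition for these weights gives $h^\top(H\Lambda H^\top)^{-1}h\le d$ on $\mathcal P_{N_1}$ [15]. By the proof of [1, Lemma 5], every member $\Delta$ of the ASE satisfies $(\Delta-\Delta_c)H\Lambda H^\top(\Delta-\Delta_c)^\top\preceq\delta I$, where $\Delta_c$ is the center. Hence

$$\|(\Delta-[A\ B])h\|_2\le2(1+\kappa)\sqrt{d\delta}\qquad\text{for all }h\in\mathcal K_T.$$

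## V. A Dimension-free Competitive Factor

This section solves Problem 2. A run with $\hat\Gamma\ne0$ tests a candidate impulse response. It either certifies the candidate or finds an input on which the candidate is wrong. We correct the candidate by multiplicative weights [16], and then apply inputs designed for the certified model.

Fix $\varepsilon\in(0,1)$ and $p\in(0,1/2)$, and run Algorithm 1 with failure probability $p/2$. Put

$$\alpha=\frac{c_0\varepsilon}{96md^3},\qquad \vartheta=\frac{\alpha}{d\kappa},\qquad \ell_0=\log\frac{T}{\varepsilon p}.$$

For a sufficiently large absolute constant $C'$, define

$$Q=1+\lceil2\vartheta^{-2}\log(2dT)\rceil,\qquad L'=\lceil C'd^2\ell_0\rceil,\qquad R=\lceil C'\vartheta^{-2}\ell_0\rceil,$$

$$N=N_1+(mQL'+2d^2)RT.\tag{8}$$

In Sections V-A and V-B, we condition on a history in which (7) holds and $\mathcal P_{N_1}$ has nonempty interior.

### A. Averaging Relative to the Observed Data

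For $N_1\le t\le N$, relations (4) and (7) give

$$r\le\kappa\psi_t,\qquad \psi_t\le\bar\psi_t\le P_0\psi_t,\qquad P_0:=3\kappa(2N)^d.\tag{9}$$

Apply Lemma 2 with $\bar\nu=17\kappa\bar\psi_t/\alpha$ and $P=17\kappa P_0/\alpha$, and write $P_1=7P$. We obtain a deterministic set $\mathcal N_t$ of at most $P_1^d$ vectors such that, for every seminorm $\nu\le16\kappa\psi_t/\alpha$,

$$\nu\le\psi_t\text{ on }\mathcal N_t\quad\Longrightarrow\quad\nu\le2\psi_t.\tag{10}$$

**Lemma 5.** After time $N_1$, apply an admissible input sequence of length $T$, chosen from the past, $R$ times in succession, ending at time $t\le N$. Multiply repetition $i$ by $s_i$, where the $s_i$ are independent and either all uniform on $[-1,1]$ or all uniform on $\{-1,1\}$. Fix a position within the sequence. Let $h_i$ be the sample at that position in repetition $i$. Let $z$ be the response at that position to the unmultiplied sequence, from rest and without disturbance. Then

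$$\mathsf e:=\frac1{R\,\mathbb Es_1^2}\sum_{i=1}^Rs_ih_i-z\ \in\ \alpha\mathcal P_t,$$

except with conditional probability at most $P_1^{d+1}\exp(-R\alpha^2/(2048\kappa^2))$.

*Proof.* Write $h_i=s_iz+\zeta_i$, where $\zeta_i$ is determined before repetition $i$. Fix $\eta\ne0$. Then $\eta^\top\mathsf e$ is the average of the martingale differences

$$\Big(\frac{s_i^2}{\mathbb Es_1^2}-1\Big)\eta^\top z+\frac{s_i}{\mathbb Es_1^2}\,\eta^\top\zeta_i.$$

They are bounded by the predictable numbers $D_i=2|\eta^\top z|+3|\eta^\top\zeta_i|$. By (9), $|\eta^\top z|\le\kappa\psi_t(\eta)$ and $|\eta^\top\zeta_i|\le(1+\kappa)\psi_t(\eta)$. Thus $D_i\le8\kappa\psi_t(\eta)$.

Consider the deterministic levels $\lambda=2^{-l}\bar\psi_t(\eta)$ for integers $0\le l\le\log_2P_0$. At each level, replace by zero the differences with $D_i>8\kappa\lambda$. By Azuma's inequality, the resulting average exceeds $\alpha\lambda/4$ in modulus with probability at most $2\exp(-R\alpha^2/(2048\kappa^2))$.

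By (9), one level satisfies $\lambda/2<\psi_t(\eta)\le\lambda$, and at this level nothing is replaced. Outside the exceptional events, therefore, $|\eta^\top\mathsf e|\le\alpha\psi_t(\eta)/2$. Take a union bound over the levels and over $\mathcal N_t$, and apply (10) to $\nu(\eta)=2|\eta^\top\mathsf e|/\alpha$. This yields $|\eta^\top\mathsf e|\le\alpha\psi_t(\eta)$ for all $\eta$. ∎

### B. Learning the Impulse Response

Use an Auerbach basis of $\mathcal P_{N_1}$ as coordinates in $\mathbb R^d$. Then

$$\|\eta\|_\infty\le\psi_{N_1}(\eta)\le\|\eta\|_1.\tag{11}$$

By (7), the absolute entries of $\Gamma_j$ sum to at most $d\kappa$. Thus $\Gamma_j\in\operatorname{conv}\mathcal E$, where $\mathcal E$ consists of the $2dT$ matrices with one entry equal to $\pm d\kappa$ and all others zero.

**Algorithm 2: Phase of Refinement** (for each channel $j$ in turn)

1. Give every $E\in\mathcal E$ weight one.
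2. Let $\hat\Gamma$ be the weighted mean of $\mathcal E$. Perform a run with parameters $(j,\hat\Gamma,R,L')$, and let $t$ be its end time.
3. If all columns of all $Y_\ell$ lie in $2\alpha\mathcal P_t$, accept $\hat\Gamma$ and finish this channel.
4. Otherwise choose $\ell,a,\eta$ with $\psi_t(\eta)=1$ and $\eta^\top(Y_\ell)_{[a]}>2\alpha$. Put $f(\Gamma)=\eta^\top(\Gamma\star v_\ell)_{[a]}/(d\kappa)$.
5. Multiply the weight of each $E$ by $e^{\vartheta f(E)}$. Return to step 2, unless $Q$ runs have been made on this channel.

Call an execution *regular* if two conditions hold. Every column of every probe satisfies the conclusion of Lemma 5. Every run, ending at time $t$, avoids the event in (6) for all $\eta\in\mathcal N_t$.

**Lemma 6.** In a regular execution, a candidate is accepted on every channel. At the end time $N_2$, one can compute matrices $\tilde G_0,\dots,\tilde G_{T-1}$ such that

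$$\sum_{k<T}(\tilde G_k-G_k)u_k\in\frac\varepsilon3\mathcal P_{N_2}\qquad\text{for all }u_0,\dots,u_{T-1}\in\mathcal U.\tag{12}$$

*Proof.* In step 4, inequality (11) gives $|f|\le1$ on $\mathcal E$, and regularity gives $f(\Gamma_j)-f(\hat\Gamma)>\vartheta$. Let $W$ be the total weight after $k$ updates, made with functionals $f_i$ and candidates $\hat\Gamma_i$. Since $\Gamma_j\in\operatorname{conv}\mathcal E$, and by Hoeffding's lemma,

$$\vartheta\sum_{i\le k}f_i(\Gamma_j)\le\log W\le\log(2dT)+\vartheta\sum_{i\le k}f_i(\hat\Gamma_i)+\frac{k\vartheta^2}{2}.$$

Hence $k\le2\vartheta^{-2}\log(2dT)<Q$, so a candidate is accepted.

Suppose that $\hat\Gamma$ is accepted at time $t$, and set

$$\nu(\eta)=\frac{c_0}{2\alpha d}\big\|S\big((\Gamma_j-\hat\Gamma)^\top\eta\big)\big\|.$$

Acceptance and regularity give $\nu\le\psi_t$ on $\mathcal N_t$. Moreover, $\|(\Gamma_j-\hat\Gamma)^\top\eta\|_1\le2d\kappa\|\eta\|_\infty$, so $\nu\le\kappa\psi_t/\alpha$. By (10), $\nu\le2\psi_t$ everywhere.

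Take an Auerbach basis $\mathbf b_1,\dots,\mathbf b_d$ of $\mathcal P_t$. Its dual basis satisfies $\psi_t(\eta_i)=1$. Part 2 of Lemma 3, applied to $\hat\Gamma^\top\eta_i$, yields $\tilde g_i$ with

$$\|\tilde g_i-\Gamma_j^\top\eta_i\|_1\le32\alpha d^2/c_0=\varepsilon/(3md).$$

Put $\tilde\Gamma_j=\sum_i\mathbf b_i\tilde g_i^\top$. Then $(\tilde\Gamma_j-\Gamma_j)v\in\frac{\varepsilon}{3m}\mathcal P_t$ for all $v\in[-1,1]^T$. Define $\tilde G_ke_j=(\tilde\Gamma_j)_{[k]}$ and sum over the channels. ∎

### C. The Final Design

Define $\tilde{\mathcal R}$ like $\mathcal R$, with $\tilde G_k$ in place of $G_k$. The sets

$$\mathcal R'=\tilde{\mathcal R}+\tfrac\varepsilon3\mathcal P_{N_2},\qquad \mathcal K'=\mathcal P_T+\mathcal R'$$

are known to the learner. In each of them, choose at most $d^2$ points that attain $V$. Each chosen point has a summand $\sum_k\tilde G_ku_k\in\tilde{\mathcal R}$. Apply the corresponding sequence $(u_{T-1},\dots,u_0)$ a total of $R$ times, with independent random signs.

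Fill any remaining time up to $N$ with zero inputs. Do the same if $\mathcal P_{N_1}$ has empty interior or a channel ends without acceptance.

**Theorem 2.** Let Assumption 1 hold, and let $T\ge d$, $\varepsilon\in(0,1)$, and $p\in(0,1/2)$. The strategy above has length

$$N\le\operatorname{poly}(d)\,\varepsilon^{-4}\,T\log^3\frac T{\varepsilon p}.$$

With probability at least $1-p$,

$$V(\mathcal P_N)\ge\frac{V(\mathcal K_T)}{2+\varepsilon}\ge\frac{V_T^\star}{2+\varepsilon}\qquad\text{and}\qquad V(\mathcal P_N)\ge\frac{V(\mathcal R)}{1+\varepsilon}.$$

*Proof.* The length follows from (8). Suppose that (7) holds. If $\mathcal P_{N_1}$ has empty interior, then $V(\mathcal K_T)=V(\mathcal R)=0$, and there is nothing to prove.

Otherwise, Lemma 5 is used at most $N$ times, including the final design, and Algorithm 2 makes at most $mQ$ runs. Since $R\alpha^2/\kappa^2\ge C'd^2\ell_0$, the exceptional events have total probability at most

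$$NP_1^{d+1}e^{-C'd^2\ell_0/2048}+mQP_1^dT2^{-L'}.$$

Here $\log N=O(\ell_0+\log C')$ and $\log P_1=O(d(\ell_0+\log C'))$. The sum is therefore at most $p/2$ for large $C'$.

Outside these events, (2) and (12) give $\mathcal R\subseteq\mathcal R'$ and $\mathcal K_T\subseteq\mathcal K'$. A signed average of samples lies in $\mathcal P_N$. Lemma 5, at the last position, thus gives $\sum_kG_ku_k\in(1+\alpha)\mathcal P_N$ for each sequence of the final design.

By (12) and $\alpha\le\varepsilon/3$, the chosen points of $\mathcal R'$ lie in $(1+\varepsilon)\mathcal P_N$, and those of $\mathcal K'$ lie in $(2+\varepsilon)\mathcal P_N$. Monotonicity and homogeneity of $V$ complete the proof. ∎

**Remark 3.** The set $\mathcal R$ contains all samples of all $T$-step experiments on the undisturbed plant started at rest. The second bound therefore compares the learner with the best nominal model-based design. Theorem 2 concerns experiment time only. Its polynomial in $d$ has high degree, and we do not claim that the final design can be computed efficiently.

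## VI. Lower Bounds on the Experiment Length

This section addresses Problem 3. We first reduce it to the task of producing a large peak in one output.

### A. Reduction to One Output

Consider a random triple $(A,b,\zeta)$. The pair $(A,b)$ ranges over a bounded set of single-input plants of order $n\ge2$ with spectral radius at most one, and $\zeta$ is a real sequence. Put $g_k=e_1^\top A^kb$. A *player* observes only

$$y(t)=\zeta(t)+\sum_{s<t}g_{t-1-s}u(s)$$

and chooses $u(t)\in[-1,1]$ from $y(0),\dots,y(t)$ and independent random numbers. A player or strategy is *passive* if its inputs do not depend on the measurements.

**Lemma 7.** If a strategy of length $N$ is $\rho$-competitive at horizon $T>d$, then some player achieves

$$\max_{t<N}|y(t)|\ge(2\rho\sqrt d)^{-d}\sum_{k<T-d}|g_k|\tag{13}$$

with probability at least $1/2$. If the strategy is passive, so is the player.

The proof, given in the appendix, hides the other states behind a large disturbance. We also use the inequality $|\cos a|+|\cos2a|\ge1/2$. Pairing the indices $k$ and $2k$ shows that, for nonnegative nondecreasing weights $c_k$,

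$$\sum_{k<T-d}c_k|\cos\omega k|\ge\frac14\sum_{k<(T-d)/2}c_k.\tag{14}$$

### B. Arbitrary Strategies

**Theorem 3.** Fix $n\ge4$, $m\ge1$, and $\rho\ge1$, and let $q=\lfloor n/2\rfloor$. There is $c>0$ such that, for all sufficiently large $T$, every strategy that is $\rho$-competitive at horizon $T$ has length at least

$$c\,T(\log T)^{1-1/q}.$$

*Proof.* The disturbance will imitate many resonances, one of which is real. In each epoch, half of them are removed and the rest become stronger.

*Construction.* Let $K=2^J$ be the largest power of two not exceeding $T^{1/4}$. For a small constant $c_1\in(0,1)$, let $\tau$ be the largest multiple of $K$ not exceeding $c_1T(\log T)^{-1/q}$. Put $N=J\tau$. Shorter strategies can be extended by zero inputs, so it suffices to exclude length $N$.

Let $\Omega_0=\{2\pi l/K:0\le l<K\}$, and let $\Omega_{j+1}$ be a uniformly random half of $\Omega_j$. Write $\Omega_J=\{\omega^\star\}$ and take

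$$g_k=k^{q-1}\cos\omega^\star k.$$

This sequence is realized by the companion matrix of $z^{n-2q}(z^2-2z\cos\omega^\star+1)^q$ with $b=(g_0,\dots,g_{n-1})^\top$. By (14), the right side of (13) is at least $c_2T^q$ for large $T$, where $c_2>0$ does not depend on $c_1$.

For $t$ in epoch $j$, that is, $j\tau\le t<(j+1)\tau$, put $K_t=|\Omega_j|$. For a complex signal $f$, define

$$(\Phi_\omega f)(t)=\operatorname{Re}\sum_{s<t}(t-1-s)^{q-1}e^{\mathrm i\omega(t-1-s)}f(s).$$

In epoch $j$, set

$$\zeta(t)=\tau^q\chi(t)+\sum_{\omega\in\Omega_j}(\Phi_\omega f_\omega)(t).$$

The $\chi(t)$ are standard normal. The real and imaginary parts of $f_\omega(s)$ are centered normal with variance $100N/K_s$. All these variables are independent of one another and of the sets $\Omega_j$.

Fix a player. Let $\mathbb P_1$ be the joint law of the sets, the player's random numbers, and $y=\zeta+\Phi_{\omega^\star}u$. Let $\mathbb P_0$ be the corresponding law when the same player observes $y=\zeta$.

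*The output is small under $\mathbb P_0$.* For $s<t$ we have $K_t/K_s\le2\cdot2^{-(t-s)/\tau}$. Given the sets, $\zeta(t)$ is therefore normal with variance at most

$$\tau^{2q}+200N\sum_{k\ge0}k^{2q-2}2^{-k/\tau}=O(J\tau^{2q}).$$

With probability $1-o(1)$ as $T\to\infty$, it follows that

$$\max_{t<N}|\zeta(t)|=O\big(\tau^q\sqrt{J\log N}\big)=O(c_1^qT^q).$$

The implied constants depend only on $q$. For small $c_1$, event (13) thus has $\mathbb P_0$-probability $o(1)$.

*The two laws are close.* We use the change of measure familiar from bandit lower bounds [17]. Given the sets, let $\Psi\succ0$ be the covariance of $\zeta$, and put $z=\Phi_{\omega^\star}u$. Given also the player's random numbers, $z(t)$ is a function of earlier outputs. Whiten $y$ with the lower triangular Cholesky factor of $\Psi$. The result is white noise under $\mathbb P_0$, and white noise with a predictable drift under $\mathbb P_1$. The chain rule for relative entropy gives

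$$D(\mathbb P_0\Vert\mathbb P_1)=\tfrac12\,\mathbb E_0\,z^\top\Psi^{-1}z.\tag{15}$$

Divide each epoch into segments of length $K$. On each segment, define

$$\hat u(\omega)=\frac1K\sum_su(s)e^{-\mathrm i\omega s},\qquad u^\parallel(s)=\hat u(\omega^\star)e^{\mathrm i\omega^\star s},\qquad u^\perp=u-u^\parallel.$$

Adding $u^\parallel$ to $f_{\omega^\star}$ and $\tau^{-q}\Phi_{\omega^\star}u^\perp$ to $\chi$ shifts $\zeta$ by $z$. The quantity $z^\top\Psi^{-1}z$ is the least squared norm of a shift of the standardized Gaussian variables that has this effect. Hence, for each realization,

$$z^\top\Psi^{-1}z\le\sum_{s<N}\frac{K_s|u^\parallel(s)|^2}{100N}+\tau^{-2q}\|\Phi_{\omega^\star}u^\perp\|_2^2.\tag{16}$$

Under $\mathbb P_0$, condition on $\Omega_0,\dots,\Omega_j$, the player's random numbers, and all outputs through epoch $j$. Then $\omega^\star$ is uniform on $\Omega_j$. Parseval's identity gives $\sum_{\omega\in\Omega_0}|\hat u(\omega)|^2\le1$, so $\mathbb E_0|u^\parallel(s)|^2\le1/K_s$. The first term of (16) therefore has mean at most $1/100$.

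The sequence $u^\perp(s)e^{-\mathrm i\omega^\star s}$ sums to zero on each segment, so its partial sums have modulus at most $2K$. Summation by parts against the monotone weights $(t-1-s)^{q-1}$ gives $|(\Phi_{\omega^\star}u^\perp)(t)|\le2KN^{q-1}$. The second term of (16) is thus at most $4K^2J^{2q-1}/\tau=o(1)$.

By (15) and Pinsker's inequality, the two laws have total variation distance at most $1/20+o(1)$. Every player therefore achieves (13) with probability at most $1/20+o(1)$. Lemma 7 now excludes a competitive strategy of length $N$. ∎

### C. Passive Strategies

**Theorem 4.** Fix $n\ge2$, $m\ge1$, and $\rho\ge1$. There is $c>0$ such that, for all sufficiently large $T$, every passive strategy that is $\rho$-competitive at horizon $T$ has length $N\ge cT^2$.

*Proof.* In Lemma 7, take $\zeta=0$ and a companion realization of $g_k=a^k\cos\omega k$, where $a=1-1/T$ and $\omega$ is uniform on $[0,2\pi)$. Since $a^k\ge1/4$ for $k\le T$, inequality (14) shows that the right side of (13) is at least $c_3T$ for some $c_3>0$.

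We have $y=\operatorname{Re}z$, where $z(0)=0$ and $z(t+1)=ae^{\mathrm i\omega}z(t)+u(t)$. A passive input is independent of $\omega$, so

$$\mathbb E|z(t)|^2\le\sum_{k\ge0}a^{2k}\le T.$$

Moreover, $|z(t-1)|\ge|z(t)|-1$. A peak of height $c_3T$ therefore forces $\sum_{t<N}|z(t)|^2\ge(c_3T)^3/3$. Markov's inequality gives $1/2\le3NT/(c_3T)^3$, as required. ∎

## VII. An Example for the Greedy Strategy

For $n=m=1$, the strategy of [1] starts with an input of largest modulus. It chooses the second input to maximize $|\det H|$ and sets $\Lambda=I$. Afterward it collects a sample only if some input gives

$$h^\top(H\Lambda H^\top)^{-1}h>2/\operatorname{tr}\Lambda.\tag{17}$$

Otherwise it applies a random input. We take these random inputs to be independent with mean zero.

Fix $\rho\ge1$ and let $T$ be large. Take

$$\mathcal U=[-1,1],\qquad A=1-1/T,\qquad B=1,\qquad \sigma=T/(8\rho^2).$$

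Choose $x(0)$ and $w$ so that the state under zero input is $\sigma,\sigma,0,0,\dots$. Only $w(0)$ and $w(1)$ are nonzero. Rescaling the state meets any prescribed $\delta$ without changing the strategy or the ratio $V_T^\star/V(\mathcal P_N)$.

The first two samples are $(\sigma,s)$ and $(\sigma+s,-s)$, with $s=\pm1$. For $h=(x,u)$,

$$H^{-1}h=\frac1{2\sigma+s}\begin{bmatrix}x+(\sigma+s)su\\x-\sigma su\end{bmatrix}.$$

If $|x|\le\sigma/2$, the squared norm of this vector is at most $5/8+o(1)$, so (17) fails for every input. From time 2, the strategy therefore applies random inputs until $|x|>\sigma/2$.

The first two inputs contribute at most 2 to $|x(t)|$, and $\sum_kA^{2k}\le T$. By Hoeffding's inequality, the threshold is crossed before time $N$ with probability at most $2Ne^{-\sigma^2/(10T)}$. If it is not crossed, Hadamard's inequality gives $V(\mathcal P_N)^2\le\sigma+1$. This holds even if all discarded samples are restored and weighted optimally.

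In contrast, the input $u(0)=\dots=u(T-2)=1$, $u(T-1)=0$ yields $x(T-1)\ge T/2$. Equal weights on the first and last samples give

$$(V_T^\star)^2\ge T/4>\rho^2(\sigma+1).$$

To be $\rho$-competitive, the greedy strategy thus needs

$$N\ge\tfrac13\exp\big(T/(640\rho^4)\big).$$

## VIII. Conclusion

For plants with spectral radius at most one, symmetric convex input sets, and disturbances fixed in advance, a logarithmic factor in experiment time compensates for not knowing the model, up to a dimension-dependent factor in the radius. No smaller power of the logarithm suffices in all dimensions. With two more logarithms, the factor in the radius falls to $2+\varepsilon$. These comparisons concern the volume bound of [1], rather than the exact volume of the set of admissible systems. The exact power of the logarithm in a fixed dimension remains open, as do the factor $2+\varepsilon$ with a single logarithm and the case of exponentially unstable plants.

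## Appendix

### A. Proof of Lemma 3

Up to the order of rows and columns, $S(g)$ contains the Hankel matrix $\mathsf H(g)=(g_{i+l})$ with $\lceil T/2\rceil$ rows and $\lfloor T/2\rfloor+1$ columns. Since $g_{i+l}=(\eta^\top F^i)(G_le_j)$, this matrix has rank at most $d$. Its main diagonal and first superdiagonal together list $g_0,\dots,g_{T-1}$. The sum of absolute values along a diagonal is at most the nuclear norm, which is at most $d\|S(g)\|$. This proves part 1.

For part 2, let $\Pi$ be a best approximation of $\mathsf H(\hat g)$ of rank at most $d$ in the spectral norm. Then $\Pi-\mathsf H(g)$ has rank at most $2d$ and norm at most $2\|S(\hat g-g)\|$. Read $\tilde g$ from the same two diagonals of $\Pi$, and argue as before.

For part 3, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F$. All have modulus at most one. Newton interpolation and the Cayley–Hamilton theorem give

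$$F^k=\sum_{i=0}^{d-1}c_{k,i}\prod_{l=1}^i(F-\lambda_lI).$$

Here $c_{k,i}$ is the sum of the $\binom ki$ monomials of degree $k-i$ in $\lambda_1,\dots,\lambda_{i+1}$. The absolute coefficients of $\prod_{l\le i}(z-\lambda_l)$ sum to at most $2^i$. Since $T\ge d$,

$$|g_k|\le\sum_{i<d}\binom ki2^i\|g\|_1\le(2k+1)^{d-1}\|g\|_1.$$

Summing over $k<t$ proves the claim. ∎

### B. Proof of Lemma 7

Take $B=[b\ 0]$ and write $x=(y,x')$. Any sequence can be made the zero-input state trajectory by a choice of $x(0)$ and $w$. Over the finitely many relevant times, choose this trajectory to be

$$\big(\zeta(t),\ \Sigma^2e_{t+1}+\Sigma\upsilon(t)\big).$$

Here $e_{t+1}\in\mathbb R^{n-1}$ is read as zero for $t\ge n-1$. The $\upsilon(t)$ are independent and uniform on $[-1,1]^{n-1}$, and $\Sigma$ is large.

Once $\Sigma$ is fixed, scale $B$ and this trajectory by a small known constant, so that the disturbance bound holds with probability at least $0.99$. This multiplies $V(\mathcal P_N)$ and $V_T^\star$ by the same factor, so we omit it from the notation.

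The contribution of the inputs to $x'$ is bounded independently of $\Sigma$. Omitting it changes the conditional law of each $x'(t)$ by $O(1/\Sigma)$ in total variation, and hence changes the law of the whole experiment by $o(1)$ as $\Sigma\to\infty$. A player can simulate this modified experiment by generating $x'$ itself and applying the first component of the strategy's input. This preserves passivity.

It remains to establish (13) in the unmodified experiment. For large $\Sigma$, Hadamard's inequality gives

$$V(\mathcal P_N)^d\le(2\Sigma^2)^{n-1}\max_{t<N}|y(t)|.\tag{18}$$

To bound $V_T^\star$, use the inputs $e_1,\dots,e_m$ at times $n-1,\dots,d-2$. Use $u(t)=\pm\operatorname{sign}(g_{T-2-t})e_1$ for $d-1\le t\le T-2$, and zero inputs at all other times. One of the two common signs gives $|y(T-1)|\ge\sum_{k<T-d}|g_k|$. For this input and each realization,

$$\Sigma^{-2(n-1)}\big|\det[h(0)\ \cdots\ h(d-2)\ \ h(T-1)]\big|\longrightarrow|y(T-1)|\qquad(\Sigma\to\infty).$$

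Equal weights on these $d$ samples show that, with probability $1-o(1)$,

$$(V_T^\star)^d\ge\tfrac12d^{-d/2}\Sigma^{2(n-1)}\sum_{k<T-d}|g_k|.\tag{19}$$

Inequalities (18), (19), and $V(\mathcal P_N)\ge V_T^\star/\rho$ imply (13). The player therefore succeeds with probability at least $0.99\cdot2/3-o(1)$, which exceeds $1/2$ for large $\Sigma$. ∎
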